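# A Decomposition Method for Structured Non-Linear Programs with Quasi-Polynomially Many Cycles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the exact maximization of a differentiable concave function of $n$ variables over a bounded domain given by block diagonal linear constraints, $m_0$ coupling constraints and any number of coupling variables. Grigoriadis and Ritter proved, under a constraint qualification, that finitely many exactly solved master problems suffice. We give a different, deterministic method, whose master problems have $m_0+1$ equations and which needs no constraint qualification. If the matrix of the block constraints has integer entries of at most $\beta$ bits, the number of master problems and all work outside them are bounded by $(n+\beta)^{O(\log n)}$. This holds for all objective functions, coupling constraints, right hand sides and block sizes. For real blocks, $\beta$ is replaced by the logarithm of a condition number of the block constraints. At the price of more auxiliary work, the number of master problems becomes polynomial in $n+\beta$. A randomized version uses only $O(n^2\log n)$ variables in each master problem.

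## §1. Introduction

Large programs often consist of independent blocks tied together by some common constraints and common variables. A decomposition method replaces such a program by a sequence of master problems with few constraints. The solution of one master problem is called a cycle.

Grigoriadis and Ritter [12], extending Rosen's partition method [19], treat both kinds of coupling and an arbitrary differentiable concave objective function. Their main result [12, Theorem 2] is that an optimal solution is reached in finitely many cycles, provided that the dual problem satisfies a constraint qualification and cycling is prevented. The proof rests on the finiteness of a family of index sets, and this family is exponentially large. General relaxation schemes [11] and simplicial decomposition [20], a non-linear form of the method of Dantzig and Wolfe [5], are finite for similar reasons. For one closely related procedure, Wolfe's method, exponential behavior is known to occur [6].

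Quantitative results are of three kinds.

The first kind restricts the objective function. Linear programs with few coupling constraints are treated in [4], and a strongly polynomial algorithm for all linear programs has recently been given [18, 16]. For non-linear objectives there are convergence rates that depend on curvature [9], and exact methods that require a rational optimum of bounded complexity [14].

The second kind holds for every concave objective but enumerates vertices. Clarkson's reweighting method [2], applied to the list of all vertices of the block constraints, uses polynomially many master problems. That list is in general exponentially long.

The third kind is randomized pivoting for abstract optimization problems [10, 17]. It takes an expected number of steps exponential in about $\sqrt n$. To our knowledge this is the best previous bound on the total effort that is uniform in the objective function and allows arbitrary blocks and coupling variables.

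This paper lowers that bound to $\exp(O(\log^2 n))$, deterministically, whenever the block matrix has integer entries of polynomial length. Multi-commodity network models with arbitrary real capacities, supplies and side constraints are an example. For the same class and any fixed $\alpha>0$, the number of cycles can be made polynomial while the other work is $\exp(O(n^\alpha\log n))$.

Three qualifications should be noted. As in [12], master problems are assumed to be solved exactly, and their internal cost is not counted. Our master problems are of Dantzig–Wolfe type and have more variables than those of [12]; we prove nothing about the exchange rule used there. Finally, unlike the bounds of [10, 17], ours depend on the block data, though only mildly.

Several tools are borrowed. Iterated Radon points were used by Clarkson, Eppstein, Miller, Sturtivant and Teng [3] to approximate center points; we apply the device to cuts. Following all short subsequences of a history is a technique from online learning [1]. Our potential function uses the logarithmic barrier and local scaling of interior methods [7, 15]. Master problems are made small by Clarkson's method [2], and right hand sides are removed by the decomposition of Frank and Tardos [8]. The new elements are a potential whose maximizers over a convex region are covered by few columns, even on degenerate faces, and a recursion that multiplies the decrease of this potential achieved by a single cut.

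Section 2 defines the problem and explains the idea. Section 3 gives the algorithm, and Section 4 a preliminary transformation for integer blocks. The main result, Theorem 2, is proved in Section 5. Section 6 discusses computational aspects.

## §2. The Non-Linear Problem

The problem $P$ is:

Maximize

$$F(y,x_1,\dots,x_k) \tag{2.1}$$

subject to

$$\sum_{j=1}^k A_jx_j+D_0y=b_0, \tag{2.2}$$

$$B_jx_j+D_jy=b_j\qquad(j=1,\dots,k), \tag{2.3}$$

$$y\ge0,\quad x_j\ge0\qquad(j=1,\dots,k). \tag{2.4}$$

Write $z=(y,x_1,\dots,x_k)\in\mathbb R^n$, where $n\ge2$. We abbreviate the $m_0$ equations (2.2) as $Az=b_0$, and the block constraints (2.3) as $Ez=b$. A prime denotes transposition.

The feasible domain $\Omega$ is assumed bounded, and may be empty. The function $F$ is concave and differentiable on an open convex set containing $\Omega$. After Gaussian elimination we may assume that $E$ has full row rank $m\le n$ and that $m_0\le n$.

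Put $d=n+1$ and

$$K=\{w=(\eta,z)\in\mathbb R^d: w\ge0,\ Ez=\eta b\},\qquad Q=\Big\{w\in K:\sum_iw_i=1\Big\}.$$

If $Q$ is empty, so is $\Omega$. We therefore assume $Q\neq\emptyset$. Two parameters enter the bounds.

* $\kappa$ is the largest ratio between two positive components of a vertex of $Q$. It depends only on $E$ and $b$, and need not be known.
* $\rho$ is a known integer, $2\le\rho\le n+1$, such that the rows of $A$ and the gradients $\nabla F(z)$, $z\in\Omega$, span a space $V$ of dimension at most $\rho-1$. The choice $\rho=n+1$ is always allowed.

Elements $a=(\eta_a,z_a)$ of $K$ are called *columns*. A finite set $C$ of columns defines the *master problem* $M(C)$:

Maximize

$$F\Big(\sum_{a\in C}\lambda_az_a\Big)$$

subject to

$$\sum_{a\in C}\lambda_aAz_a=b_0,\qquad\sum_{a\in C}\lambda_a\eta_a=1,\qquad\lambda\ge0. \tag{2.5}$$

The points $\sum\lambda_az_a$ allowed by (2.5) form a polyhedron contained in $\Omega$. Hence a feasible master problem attains its maximum. Solving $M(C)$ means finding an optimal solution with its multipliers, or a Farkas certificate of infeasibility.

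The best point produced by the master problems so far is the *incumbent*. Its value is $\bar F$, with $\bar F=-\infty$ if there is none. A *cut* is a vector $g\in\mathbb R\times V$ such that

$$g'(1,z)>0\quad\text{for every } z\in\Omega \text{ with } F(z)>\bar F. \tag{2.6}$$

A cut remains a cut when $\bar F$ increases, and a convex combination of cuts is a cut. Each master problem yields a cut that is non-positive on its columns (Lemma 1). A cut that is non-positive on all of $Q$ settles the problem (Theorem 1).

We shall define an integer potential on a subset of $Q$ containing the vertices. One cycle removes all points of highest potential from a given convex region. It is not enough to repeat this step. An optimal solution is a combination of several vertices, and successive cuts may be positive at different ones among them. We therefore merge several cuts into one, in such a way that any point where the merged cut is positive has at least $r$ of the original cuts positive. If the original cuts are generated suitably, the merged cut lowers the potential $r$ times as much as each of them. Logarithmically many levels of merging then exhaust the potential.

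By *work* we mean the number of arithmetic operations and comparisons outside the master problems, plus the total number of coefficients of all auxiliary linear programs that are solved. Writing down the master problems is included.

## §3. The Algorithm

Fix an integer $r\ge2$ and put

$$T=(\rho+1)(r-1)+1.$$

The algorithm runs in stages, each with an integer precision $p\ge1$.

### A) The potential

Let $S(w)=\{i:w_i>0\}$ and $\tau_s=2^{-p}d^{-s}$. For non-empty $S\subseteq\{1,\dots,d\}$ define the polytope

$$X_S=\{w\in Q:\ w_i=0\ (i\notin S),\ \ w_i\ge\tau_{|S|}\ (i\in S)\}.$$

Let $X$ be the union of the $X_S$. Put

$$\theta=1+\frac1{27d^2},\qquad h=27d^2(p+d^2),\qquad H=d(dh+1).$$

Since $\theta^{27d^2}\ge2$, we have $\theta^{-h}\le\tau_d$. Let $\psi$ be the piecewise linear function on $[\theta^{-h},1]$ that interpolates $\log_\theta$ at the points $\theta^{-i}$, $i=0,\dots,h$. It is concave, and

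$$\log_\theta t-1\le\psi(t)\le\log_\theta t. \tag{3.1}$$

For $w\in X$ define

$$\Psi(w)=\sum_{i\in S(w)}\psi(w_i),\qquad\Phi(w)=(dh+1)\,|S(w)|+\lfloor\Psi(w)\rfloor. \tag{3.2}$$

We have $-dh\le\Psi\le0$. Thus $\Phi$ takes values in $\{1,\dots,H\}$, and a point with more positive components has strictly larger $\Phi$.

A *region* is a subset of $Q$ defined by finitely many inequalities $g'w>0$. For a region $R$ write

$$R[g]=\{w\in R:g'w>0\},\qquad\Phi^*(R)=\max\{\Phi(w):w\in R\cap X\},$$

with $\Phi^*(R)=-\infty$ if $R\cap X$ is empty.

### B) The columns of a region

A set $C(R)$ of at most $2d$ columns is constructed as follows. Begin with $S=\{1,\dots,d\}$.

1. If $S$ is empty, return $C(R)=\emptyset$. If $R\cap X_S\ne\emptyset$, go to step 3.
2. Find $i\in S$ for which no $w\in R$ satisfies both $S(w)\subseteq S$ and $w_i\ge\tau_{|S|-1}$. Delete $i$ from $S$ and go to step 1.
3. Let $\bar R$ be obtained from $R$ by making its strict inequalities weak. Find a maximizer $c$ of $\Psi$ on $\bar R\cap X_S$.
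4. For $v\in\mathbb R^S$ let $c\circ v\in\mathbb R^d$ have components $c_iv_i$ on $S$ and zero elsewhere. Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto
$$L=\{v\in\mathbb R^S:(-b,E)(c\circ v)=0\}.$$
With $e_i$ the unit vectors, return
$$C(R)=\{c\pm c\circ\Pi e_i:\ i\in S\}. \tag{3.3}$$

Each test in steps 1 and 2 is a linear program, since strict inequalities can be tested by maximizing a common slack. Step 3 is a linear program because $\psi$ is concave and piecewise linear. At most $d(d+1)+1$ linear programs are needed.

### C) The recursion

The procedure $\mathrm{CUT}(\ell,\mathcal L)$ takes an integer $\ell\ge0$ and a finite list $\mathcal L$ of regions.

**Case I: $\ell=0$.** Solve $M(C)$ for $C=\bigcup_{R\in\mathcal L}C(R)$. Update the incumbent and return the cut of Lemma 1.

**Case II: $\ell\ge1$.** For $t=1,\dots,T$ in turn, let $\mathcal L_t$ consist of all regions

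$$\{w\in R:\ g_s'w>0\ (s\in I)\},\qquad R\in\mathcal L,\quad I\subseteq\{1,\dots,t-1\},\quad|I|\le r-1, \tag{3.4}$$

and compute $g_t=\mathrm{CUT}(\ell-1,\mathcal L_t)$. Then find, by one linear program, a vector

$$g\in\bigcap_{I\subseteq\{1,\dots,T\},\ |I|=r-1}\operatorname{conv}\{g_s:s\notin I\}, \tag{3.5}$$

and return it.

### D) The stages

For $p=1,2,4,\dots$, put $D=\lceil\log_rH\rceil$ and compute $g=\mathrm{CUT}(D,\{Q\})$. Stop as soon as

$$\max\{g'w:w\in Q\}\le0. \tag{3.6}$$

Report the incumbent, or infeasibility if there is none.

### E) The sampling option

In Case I, if $q=|C|\ge2$, the single master problem may be replaced by several small ones, following [2].

Give each column weight 1. Draw $O(\rho^2\log\rho)$ columns independently, with probabilities proportional to their weights. Solve the master problem on the sample, update the incumbent, and let $g$ be the resulting cut. If the columns with $g'a>0$ carry at most a fraction $1/(2\rho)$ of the total weight, *accept* $g$ and double their weights.

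Repeat until $4\rho\lceil\log_2q\rceil$ cuts have been accepted. Return a convex combination of the accepted cuts that is non-positive on $C$, found by one linear program.

## §4. The Integer Case: Removal of the Right Hand Sides

Suppose that $E$ is an integer matrix with entries of absolute value at most $2^\beta$, where $\beta\ge0$ is an integer. The number $\kappa$ may still be large because of $b$. We remove this dependence. If $b=0$ or $m=0$, no transformation is needed.

We use the decomposition of Frank and Tardos [8, Section 3]. Given $b\neq0$ with $m$ components and an integer $U\ge2$, it finds non-zero integer vectors $v^1,\dots,v^J$, $J\le m$, and positive numbers $\mu_1,\dots,\mu_J$ such that

$$b=\sum_l\mu_lv^l,\qquad\sigma_l:=\|v^l\|_\infty\le2^{m^2+m}U^m,\qquad U\sigma_{l+1}\mu_{l+1}\le\mu_l. \tag{4.1}$$

The number of operations is polynomial in $m$ and $\log U$. The construction is stated for rational $b$. Its approximation step uses only polynomially many binary digits of a vector normalized to maximum norm one. These digits can be obtained by comparisons, so it applies to real $b$ as well.

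Take $U=(m2^\beta)^m+1$ and define

$$b^{(1)}=v^1,\qquad b^{(l)}=v^l+U\sigma_lb^{(l-1)},$$

$$t_l=\mu_l-U\sigma_{l+1}\mu_{l+1}\quad(l<J),\qquad t_J=\mu_J.$$

Then $t_l\ge0$, $t_J>0$ and $b=\sum_lt_lb^{(l)}$. Retain only the indices with $t_l>0$, and form the problem $\hat P$:

Maximize

$$F\Big(\sum_lt_lz^l\Big)$$

subject to

$$A\sum_lt_lz^l=b_0,\qquad Ez^l=b^{(l)},\qquad z^l\ge0. \tag{4.2}$$

The algorithm of Section 3 is applied to $\hat P$. This problem again has $m_0$ coupling constraints.

## §5. Verification of the Method

We begin with the stopping rule.

**Theorem 1.** *If a cut satisfies (3.6), then the incumbent is optimal for $P$, or there is no incumbent and $P$ is infeasible.*

*Proof.* For $z\in\Omega$, the vector $(1,z)$ is a positive multiple of a point of $Q$. Hence $g'(1,z)\le0$, and (2.6) shows that $F(z)>\bar F$ is impossible. ∎

**Lemma 1.** *The solution of $M(C)$ yields a cut $g$ with $g'a\le0$ for all $a\in C$.*

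*Proof.* Suppose that $\bar\lambda$ is optimal, and let $\bar z=\sum\bar\lambda_az_a$. The constraints (2.5) are linear, so there are multipliers $u,u_0$ with

$$\nabla F(\bar z)'z_a-u'Az_a-u_0\eta_a\le0\qquad(a\in C),$$

where equality holds if $\bar\lambda_a>0$. Put $g=(-u_0,\nabla F(\bar z)-A'u)$. Then $g$ is non-positive on $C$, and $g'(1,\bar z)=0$. For $z\in\Omega$ we have $Az=A\bar z$, and therefore

$$g'(1,z)=\nabla F(\bar z)'(z-\bar z)\ge F(z)-F(\bar z).$$

Since $\bar F\ge F(\bar z)$ after the update, (2.6) follows.

If $M(C)$ is infeasible, Farkas' lemma gives $u,u_0$ with $u'Az_a+u_0\eta_a\ge0$ on $C$ and $u'b_0+u_0<0$. Then $g=(-u_0,-A'u)$ is non-positive on $C$, and $g'(1,z)>0$ for all $z\in\Omega$. In both cases $g\in\mathbb R\times V$. ∎

**Lemma 2.** *The construction of $C(R)$ is well defined, and $C(R)\subseteq K$. The convex hull of $C(R)$ contains every $w\in R\cap X$ with $\Phi(w)=\Phi^*(R)$.*

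*Proof.* Suppose that step 2 finds no index. Then for each $i\in S$ there is $w^i\in R$ with $S(w^i)\subseteq S$ and $w^i_i\ge\tau_{|S|-1}$. The average of these points lies in $R$, and its components in $S$ are at least $\tau_{|S|-1}/d=\tau_{|S|}$. It therefore lies in $R\cap X_S$, which step 1 found empty. So step 2 always succeeds.

We claim that, throughout, every $w\in R\cap X$ has $S(w)\subseteq S$. This is true initially. When step 2 is reached, $R\cap X_S$ is empty, so $S(w)$ is a proper subset of $S$. The positive components of $w$ are then at least $\tau_{|S|-1}$. Hence $w_i=0$ for the deleted index $i$, which proves the claim.

If $S$ becomes empty, then $R\cap X$ is empty and nothing remains to be shown. Otherwise step 3 is reached. Let $w\in R\cap X$ satisfy $\Phi(w)=\Phi^*(R)$. Larger supports have larger potential and $R\cap X_S\ne\emptyset$, so the claim gives $w\in X_S$.

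Every $\tilde w\in R\cap X_S$ has $\lfloor\Psi(\tilde w)\rfloor\le\lfloor\Psi(w)\rfloor$. Moreover, $R\cap X_S$ contains the whole segment from $w$ to $c$, except possibly $c$. By continuity, $\Psi(c)\le\Psi(w)+1$. The choice of $c$ gives $\Psi((c+w)/2)\le\Psi(c)$. Consequently

$$\sum_{i\in S}\left[\psi\Big(\frac{c_i+w_i}2\Big)-\frac{\psi(c_i)+\psi(w_i)}2\right]\le\frac12 .$$

Each term is non-negative by concavity, so each is at most $1/2$. By (3.1),

$$\frac12\log_\theta\frac{(c_i+w_i)^2}{4c_iw_i}-1\le\frac12\qquad(i\in S).$$

With $\xi_i=(w_i-c_i)/(w_i+c_i)$, this says

$$1-\xi_i^2\ge\theta^{-3}\ge1-\frac1{9d^2}.$$

Thus $|\xi_i|\le1/(3d)$. The numbers $v_i=w_i/c_i-1=2\xi_i/(1-\xi_i)$ therefore satisfy

$$|v_i|\le\frac2{3d-1}\le\frac1d.$$

Both $w$ and $c$ lie in $K$, so $v\in L$ and $v=\Pi v$. Hence

$$w=c+\sum_{i\in S}v_i\,(c\circ\Pi e_i),\qquad\sum_{i\in S}|v_i|\le1.$$

This places $w$ in the convex hull of the points (3.3).

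These points satisfy the equations of $K$ by the definition of $L$. They are non-negative because the entries of an orthogonal projection have absolute value at most 1. ∎

**Lemma 3.** *The intersection (3.5) is non-empty. Each of its elements $g$ is a cut. If $g'w>0$ for some $w\in\mathbb R^d$, then $g_s'w>0$ for at least $r$ indices $s$.*

*Proof.* The convex sets in (3.5) lie in $\mathbb R\times V$, which has dimension at most $\rho$. Any $\rho+1$ of them together omit at most $(\rho+1)(r-1)=T-1$ indices, so they have some $g_s$ in common. By Helly's theorem, all of them have a common point $g$. Any such point is a convex combination of cuts, and so is a cut.

Suppose that at most $r-1$ indices have $g_s'w>0$. Choose a set $I$ of size $r-1$ containing them. Since $g\in\operatorname{conv}\{g_s:s\notin I\}$, we get $g'w\le0$. ∎

The next lemma is the central step.

**Lemma 4.** *$\mathrm{CUT}(\ell,\mathcal L)$ returns a cut $g$ such that*

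$$\Phi^*(R[g])\le\Phi^*(R)-r^\ell\qquad\text{for every }R\in\mathcal L. \tag{5.1}$$

*Proof.* We use induction on $\ell$. For $\ell=0$, Lemmas 1 and 2 show that $g$ is non-positive at every maximizer of $\Phi$ on $R\cap X$. None of these points lies in $R[g]$. Since $\Phi$ is integer valued, (5.1) follows.

Let $\ell\ge1$ and $R\in\mathcal L$. If $R[g]\cap X$ is empty, (5.1) is trivial. Otherwise take any $w\in R[g]\cap X$. By Lemma 3 there are indices $s_1<\dots<s_r$ with $g_{s_i}'w>0$. Put

$$R_0=R,\qquad R_i=R_{i-1}[g_{s_i}]\quad(i=1,\dots,r).$$

The region $R_{i-1}$ arises from $R$ by $i-1\le r-1$ cuts, all with indices smaller than $s_i$. By (3.4) it belongs to $\mathcal L_{s_i}$. The induction hypothesis gives

$$\Phi^*(R_i)\le\Phi^*(R_{i-1})-r^{\ell-1}.$$

Since $w\in R_r\cap X$, it follows that $\Phi(w)\le\Phi^*(R_r)\le\Phi^*(R)-r^\ell$. ∎

The following lemma adapts the argument of [2] to cuts, so that no non-degeneracy assumption is needed.

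**Lemma 5.** *The sampling option returns a cut that is non-positive on $C$. It solves an expected $O(\rho\log q)$ master problems.*

*Proof.* The $\varepsilon$-net theorem [13] states that, for a family of sets of VC-dimension at most $\rho$, a sample of $O((\rho/\varepsilon)\log(\rho/\varepsilon))$ independent points meets every set of probability greater than $\varepsilon$, with probability at least $1/2$.

Apply it with $\varepsilon=1/(2\rho)$ to the sets $\{a\in C:g'a>0\}$, $g\in\mathbb R\times V$. The set belonging to the computed cut misses the sample. Each trial is therefore accepted with probability at least $1/2$.

After $t=4\rho\lceil\log_2q\rceil$ acceptances, the total weight is at most $qe^{t/(2\rho)}$. Suppose that all accepted cuts are positive at some non-negative combination of the columns. Project onto $\mathbb R\times V$ and apply Carathéodory's theorem for cones. This gives such a combination of at most $\rho$ columns. Every accepted cut doubles the weight of at least one of them, so

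$$2^{t/\rho}\le qe^{t/(2\rho)}.$$

This is impossible, since $(2/\sqrt e)^4>2$.

Thus no convex combination of the columns makes all accepted cuts positive. By the minimax theorem, some convex combination of the accepted cuts is non-positive on every column. ∎

**Lemma 6.** *In the integer case, the feasible domain of $\hat P$ is bounded, and $(z^l)\mapsto\sum t_lz^l$ maps it onto $\Omega$. The problem $\hat P$ has at most $n^2$ variables and admits the same $\rho$. Its condition number satisfies $\log_2\hat\kappa\le(n+\beta)^{O(1)}$.*

*Proof.* The image lies in $\Omega$ because $b=\sum t_lb^{(l)}$. Boundedness follows from $0\le t_lz^l\le z$, where $z$ is the image point.

Let $f$ be an integer vector with $\|f\|_1<U$. If $f'b^{(l-1)}\ne0$, then

$$|U\sigma_lf'b^{(l-1)}|\ge U\sigma_l>|f'v^l|,$$

so $f'b^{(l)}$ has the same sign. The sequence $f'b^{(1)},\dots,f'b^{(J)}$ thus consists of zeros followed by numbers of one sign. Since $t_J>0$, the inequality $f'b\ge0$ implies $f'b^{(l)}\ge0$ for all $l$.

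Let $z$ be a vertex of $\{z\ge0:Ez=b\}$, with basis matrix $E_I$. The rows of $|\det E_I|\,E_I^{-1}$ are integer vectors of 1-norm less than $U$. Hence $E_I^{-1}b^{(l)}\ge0$ for all $l$. The corresponding basic solutions $z^l$ satisfy $z=\sum t_lz^l$.

Such representations extend to convex combinations of vertices. A recession direction, divided by $t_J$, can be added to $z^J$. So every $z\in\Omega$ is represented.

The gradients and coupling rows of $\hat P$ are images of those of $P$ under one linear map. Therefore $\rho$ remains valid.

Finally, by (4.1) the integer vectors $b^{(l)}$ have $(n+\beta)^{O(1)}$ bits. By Cramer's rule, each extreme ray of the cone belonging to $\hat P$ contains an integer vector whose non-zero components are, up to sign, subdeterminants of its defining matrix. This bounds $\hat\kappa$. The same argument bounds $\kappa$ when no transformation was made. ∎

**Theorem 2.** *Let $P$ have a bounded feasible domain and a differentiable concave objective function. Let $\Lambda$ be a number such that either*

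*(a) $\Lambda\ge n+1+\log_2\kappa$, or*

*(b) $\Lambda\ge n+1+\beta$, where $E$ is an integer matrix with entries of absolute value at most $2^\beta$.*

*Let $r$ be an integer with $2\le r\le\Lambda$, and put*

$$N=\Lambda^{1+(\log\rho)/(\log r)}.$$

*The deterministic algorithm, preceded in case (b) by the transformation of Section 4, finds an optimal solution of $P$ or shows that $P$ is infeasible. It uses at most $N^{O(1)}$ cycles and $N^{O(r)}$ work. Every master problem has $m_0+1$ equations.*

*With the sampling option the answer is still always correct, both bounds hold in expectation, and every master problem has $O(\rho^2\log\rho)$ variables. All implied constants are absolute.*

*Proof.* Consider case (a), and a stage with $2^p\ge\kappa$. The largest component of a vertex of $Q$ is at least $1/d$. Its positive components are therefore at least $1/(d\kappa)\ge\tau_1$. Hence all vertices of $Q$ lie in $X$.

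By Lemma 4, the cut $g$ of this stage satisfies

$$\Phi^*(Q[g])\le H-r^D\le0.$$

Since $\Phi\ge1$ on $X$, the set $Q[g]\cap X$ is empty. Thus $g$ is non-positive at every vertex of $Q$, and (3.6) holds. By Theorem 1 the answer is correct, at whichever stage the algorithm stops.

It follows that there are $O(\log\Lambda)$ stages, all with $p\le2\Lambda$. In each of them $H=O(\Lambda^6)$. Since $r\le\Lambda$, this gives $D=O(\log\Lambda/\log r)$. Also $T\le\rho^2r$. The number of cycles in a stage is therefore

$$T^D\le(\rho^2r)^{O(\log\Lambda/\log r)}=N^{O(1)}. \tag{5.2}$$

Each level of (3.4) multiplies the length of the list by at most $T^{r-1}$. Every list thus has at most $T^{(r-1)D}=N^{O(r)}$ regions. Each region is defined by at most $(r-1)D$ cuts, so its columns cost $\Lambda^{O(1)}$ work. The linear program for (3.5) has $d^{O(1)}T^{O(r)}$ coefficients. Multiplying by the number of calls gives $N^{O(r)}$ work in total.

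The proof of Lemma 4 uses only that Case I returns a cut that is non-positive on $C$. By Lemma 5 it remains valid under the sampling option. Here $q\le2dT^{(r-1)D}$, so $\rho\log q=\Lambda^{O(1)}$. The expected additional work in each call is polynomial in $q$ and $d$. Both bounds therefore keep their form.

In case (b), Lemma 6 shows that $\hat P$ satisfies (a) with $\Lambda$ replaced by $\Lambda^{O(1)}$, and that solving $\hat P$ solves $P$. The transformation costs $\Lambda^{O(1)}$ operations. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, the choice $r=2$ bounds both the cycles and the work by $\Lambda^{O(\log\rho)}\le\Lambda^{O(\log n)}$. If $E$ has integer entries of $n^{O(1)}$ bits, this is $n^{O(\log n)}$, for all real $A$, $b_0$ and $b$.*

**Corollary 2.** *Under the same assumptions, let $0<\alpha\le1$ and $r=\lceil\rho^\alpha\rceil$. Then the number of cycles is $\Lambda^{O(1/\alpha)}$ and the work is $\Lambda^{O(\rho^\alpha/\alpha)}$.*

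Both follow by substituting the stated value of $r$.

**Remark 1.** The number $\kappa$ is finite for all real data. Theorem 2 therefore gives finite termination for the whole class of problems in [12], with neither a constraint qualification nor a device against cycling.

**Remark 2.** If $F$ is a linear function plus a differentiable concave function of $s$ linear forms, one may take $\rho=\min\{n+1,\,m_0+s+2\}$. For fixed $m_0+s$, Corollary 1 is then polynomial in $\Lambda$, for all block sizes and any number of coupling variables. The degree grows only logarithmically with $m_0+s$.

## §6. Computational Aspects

The function $F$ is used only in the master problems and in the comparison of their values. The linear programs of Section 3B retain the block structure of (2.3). For $r=2$ their only rows across blocks are one normalization and $O(\log\Lambda)$ cuts. In that case (3.5) is satisfied by a Radon point of $\rho+2$ vectors, which Gaussian elimination provides.

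Theorem 2 charges each auxiliary linear program by its size. According to [18] and [16, Theorem 1], a linear program with real coefficients can be solved deterministically in a number of arithmetic operations polynomial in its dimensions. With that result, our bounds on the work become bounds on arithmetic operations. It is not used elsewhere in this paper. We do not bound the lengths of the numbers, since the master solutions may be irrational.

The exponents are large and no numerical tests have been made, so we make no claim of practical efficiency. Two questions remain open: whether the cycles and the work can both be made polynomial for unrestricted $\rho$, and whether the dependence on $\kappa$ can be removed for real block matrices.
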